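# MAXIMIZING THE SUM OF A GENERALIZED RAYLEIGH QUOTIENT AND A QUADRATIC FORM AT SMALL TREEWIDTH: A NEARLY QUADRATIC ALGORITHM AND A MATCHING LOWER BOUND UNDER SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let (P) be the problem of maximizing $x^TBx/x^TWx+x^TDx$ over the unit sphere of $\mathbb R^n$. Wang and Xia approximate its optimal value to accuracy $\epsilon$ in time linear in the number of nonzero entries but polynomial in $1/\epsilon$. We ask what high accuracy costs when the sparsity graph has small treewidth $\tau$, so that either term alone can be maximized in nearly linear time. Given a tree decomposition, we approximate the optimal value deterministically in time $n^2(\tau\log(n\kappa/\epsilon))^{O(1)}$, where $\kappa$ bounds the norms of $B,D,W,W^{-1}$. No spectral gap is needed. Under the strong exponential time hypothesis (SETH) for randomized algorithms, the exponent two is optimal, even if $B$ and $W$ are diagonal and $W$ is well conditioned. For all $\vartheta,q>0$, time $n^{2-\vartheta}\log^q(1/\epsilon)$ is impossible at some constant treewidth, and time $n^{2-\vartheta}$ is impossible at treewidth $n^{1/q}$ for some inverse polynomial accuracy. The proof constructs pencils of order $m$ with an inverse polynomial gap whose leading eigenvector oscillates almost $m^2$ times.

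**Key words.** fractional programming, Rayleigh quotient, treewidth, fine-grained complexity, matrix pencil

**AMS subject classifications.** 90C26, 90C32, 90C60, 15A22

## 1. Introduction.

This paper concerns the problem

$$\text{(P)}\qquad \max\Big\{f(x)=\frac{x^TBx}{x^TWx}+x^TDx:\ x\in\mathbb R^n,\ \|x\|=1\Big\},$$

with $B,W,D$ symmetric, $W\succ0$, and $n\ge3$. Zhang [25] introduced it and described applications to discriminant analysis and multiuser communication. Nguyen, Sheu, and Xia [18] reduced it to a search over one scalar, and a branch-and-bound method for that search was given in [23].

Wang and Xia [22] proved three complexity bounds. By Bienstock's theorem [3], (P) can be solved in time polynomial in the input size and $\log(1/\epsilon)$. The diagonal case takes $O(n^2)$ operations. Finally, the optimal value can be approximated in time linear in the number $N$ of nonzero entries and polynomial in $1/\epsilon$, as for trust region problems [11, 13]. It is natural to ask whether one algorithm can be nearly linear in $N$ and also polylogarithmic in $1/\epsilon$.

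The question is most revealing when linear algebra is no obstacle. We say that an instance has *width* $\tau\ge1$ if it comes with a tree decomposition of the joint sparsity graph of $B,W,D$ having $O(n)$ bags of at most $\tau+1$ vertices. Then $N=O(\tau n)$, and a Cholesky factorization takes $O(\tau^2n)$ operations. Bisection therefore maximizes either term of $f$ to high accuracy in time nearly linear in $n$.

We show that the sum behaves differently. Our lower bound assumes the randomized form of the strong exponential time hypothesis [12].

**SETH.** For every $\vartheta>0$ there is a $k$ such that no bounded-error randomized algorithm decides satisfiability of $k$-CNF formulas with $\nu$ variables in time $O(2^{(1-\vartheta)\nu})$.

Under SETH, Theorem 3.1 excludes time $n^{2-\vartheta}\log^q(1/\epsilon)$ at a constant width depending on $\vartheta$ and $q$. It also excludes time $n^{2-\vartheta}$ at width $n^{1/q}$ and a suitable inverse polynomial accuracy. Hence a polynomial dependence on $1/\epsilon$, as in [22], is necessary for any linear-time algorithm. Theorem 4.1 is unconditional and attains the exponent two. Up to logarithmic factors, it extends the quadratic bound of [22] from diagonal matrices to every bounded width, for approximation of the optimal value. We know of no earlier bound of either kind for (P).

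Lower bounds for eigenvalue computation such as [6] restrict the algorithm to matrix-vector products, whereas ours applies to algorithms that read the entries. Conditional lower bounds are known for spectral sums [17] and linear equations [1], but they concern general sparsity patterns. For box-constrained quadratic programs, treewidth two already gives NP-hardness [10]. Problem (P) is polynomially solvable, so the issue here is the exponent.

Both proofs use the matrix

$$\sigma(W-\alpha I)-B-\alpha D, \tag{1.1}$$

which is a rescaling of the one in [22, (4.1)]. If for each $\alpha$ some $\sigma$ makes (1.1) positive semidefinite, then the choice $\alpha=x^TWx$ gives $f(x)\le0$. Our reduction makes the scalar $\alpha$ run through almost $n^2$ truth assignments. Our algorithm shows that about $n^2$ intervals of $\alpha$ always suffice.

Several tools are borrowed. Encoding many bits in one scalar is familiar from Matsui's reduction [16], and simulating one quadratic form on the low eigenspace of another is the idea of perturbation gadgets [14]. Lemma 2.3 is a quantitative use of Wiener–Hopf factorization [8] to produce an isospectral pencil, as in [19]. It was suggested by Vinnikov's classification of self-adjoint determinantal representations [21]. The algorithm combines nested dissection [15] with analytic parametrization of algebraic functions in the spirit of [4, 24].

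Section 2 constructs the pencils needed for the reduction. Section 3 proves the lower bound, and section 4 presents the algorithm.

We write $v(\mathrm P)$ for the optimal value. To *solve (P) to accuracy $\epsilon$* is to compute a number within $\epsilon$ of $v(\mathrm P)$. Time is counted in bit operations. Matrix norms are spectral, and $*$ denotes the conjugate transpose. The *gap* of a symmetric matrix is the difference between its two largest eigenvalues, and a *leading eigenvector* is a unit eigenvector of the largest one. A function of angles $\theta_1,\dots,\theta_r$ is *trigonometric-affine* if it is a linear combination of $1$, the $\cos\theta_j$, and the $\sin\theta_j$. The letter $c_0$ denotes absolute constants, and $c$ denotes constants depending only on the parameters $\gamma$ and $k$ below. Both may increase from one statement to the next.

## 2. Two pencils with a common boundary.

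### 2.1. An oscillating eigenvector.

We begin with a pencil of fixed order.

**LEMMA 2.1.** *Let $m_0\ge2$ and $K_0=m_0(m_0+1)/2-1$. There are rational symmetric matrices $A_0,A_1,O$ of order $m_0$ and points $-1<\zeta_0<\dots<\zeta_{K_0}<1$ with the following properties. The matrix $A(\zeta)=A_0+\zeta A_1$ has a positive gap for every real $\zeta$, and its leading eigenvector $y(\zeta)$ satisfies*

$$(-1)^j\,y(\zeta_j)^TOy(\zeta_j)\ge2,\qquad j=0,\dots,K_0 .$$

*Proof.* First let $A_0$ be the adjacency matrix of a path and let $A_1=\mathrm{Diag}(1,\dots,m_0)$. Every nontrivial real combination of them has simple eigenvalues.

The coefficient of $\zeta^{l-b}$ in $A(\zeta)^l$ has bandwidth $b$. Its $(i,i+b)$ entry is the complete homogeneous symmetric polynomial of degree $l-b$ in $i,\dots,i+b$, which has degree exactly $l-b$ in $i$. For $l=b,\dots,m_0-1$, these entries span all possible $b$th superdiagonals. Hence the powers $A(\zeta)^l$ span the symmetric matrices.

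Both properties survive small perturbations of $(A_0,A_1)$. The pairs for which $\det(\lambda I-A(\zeta))$ is reducible in $\mathbb C[\lambda,\zeta]$ form an algebraic set. This set is proper, since $\mathrm{Diag}(1,\dots,m_0)+\zeta\mathbf 1\mathbf 1^T$ has the irreducible characteristic polynomial $p(\lambda)-\zeta p'(\lambda)$, where $p=\prod_i(\lambda-i)$. We may thus pass to a nearby rational pair with an irreducible characteristic polynomial.

Suppose that $X$ is symmetric and $y(\zeta)^TXy(\zeta)=0$ on $(-1,1)$. The polynomial $\mathrm{tr}(X\,\mathrm{adj}(\lambda I-A(\zeta)))$ has degree less than $m_0$ and shares infinitely many zeros with the characteristic polynomial. By Bézout's theorem it is zero. Expanding the resolvent in $1/\lambda$ gives $\mathrm{tr}(XA(\zeta)^l)=0$ for all $l$ and $\zeta$, so $X=0$.

Therefore some $K_0+1$ matrices $y(\zeta_j)y(\zeta_j)^T$ form a basis of the symmetric matrices. Prescribe their inner products with $O$ to be $3(-1)^j$, and round $O$. ∎

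This argument gives no control of the gap as $m_0$ grows. We obtain such control by fixing $m_0$ and iterating. A *sweep* of a function is an interval at whose endpoints the function is at least $1$ and at most $-1$, in either order.

**LEMMA 2.2.** *Fix the data of Lemma 2.1. There are $g,\rho>0$ and, for each $l\ge1$, a rational symmetric linear pencil $H_l(t)$ of order $m_0^l$ with the following properties on $[-1,1]$. Its norm is bounded independently of $l$, and its gap is at least $\rho^{l-1}g/2$. If $y_l(t)$ is its leading eigenvector and $O_l=I\otimes O$, then $u_l=y_l^TO_ly_l$ has $K_0^l$ sweeps with disjoint interiors.*

*Proof.* Let $g$ be the least gap of $A(\zeta)$ for $|\zeta|\le\|O\|$. Put $a=\|A_0\|+\|O\|\|A_1\|$ and $\eta=g/(4\|O\|^2)$. Choose a rational $\rho\in(0,1/2]$ with $g/(2\rho)\ge a^2/\eta+2a+g$. Define

$$H_1(t)=A(t),\qquad H_{l+1}(t)=H_l(t)\otimes I+\rho^lV,\qquad V=I\otimes A_0+O_l\otimes A_1 .$$

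Then $\|H_l\|\le2a$, and the claims hold for $l=1$. Assume them for $l$.

Up to a shift and the factor $\rho^l$, the matrix $H_{l+1}$ equals $V-G$, where $G$ vanishes on $y_l\otimes\mathbb R^{m_0}$ and is at least $g/(2\rho)$ on the orthogonal complement. The compression of $V$ to $y_l\otimes\mathbb R^{m_0}$ is $A(u_l)$. Let $\lambda=\lambda_{\max}(A(u_l))\ge-a$ and $\hat y=y_l\otimes y(u_l)$. Splitting a unit vector as $x=x'+x''$ along the two subspaces gives

$$x^T(V-G)x\le x'^TVx'+\eta-(a+g)\|x''\|^2\le\lambda+\eta-g\big(1-(x^T\hat y)^2\big).$$

The vector $\hat y$ attains the value $\lambda$. Hence $V-G$ has gap at least $g-\eta\ge g/2$, and the angle between $y_{l+1}$ and $\hat y$ has sine at most $1/(2\|O\|)$. It follows that

$$|u_{l+1}-y(u_l)^TOy(u_l)|\le1 .$$

Within each sweep, $u_l$ takes the values $\zeta_0,\dots,\zeta_{K_0}$ in this order or its reverse. These points delimit $K_0$ sweeps of $u_{l+1}$. ∎

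### 2.2. Reversing a semidefinite constraint.

The constraint $sI-H(\theta)\succeq0$ bounds $s$ from below by $\lambda_{\max}(H(\theta))$. We also need a constraint of the same order that bounds $s$ from above by exactly the same function.

**LEMMA 2.3.** *Let $H(\theta)$ be real symmetric, trigonometric-affine in one angle, and of order $m\ge2$. Suppose that it always has norm at most $1/4$ and gap at least $g$, and let $s_*(\theta)=\lambda_{\max}(H(\theta))$. There are a constant Hermitian $J$, a Hermitian trigonometric-affine $H_-(\theta)$, and continuous functions $F(\theta)$ and $q(\theta)$ such that*

$$sJ-H_-=F^*(qI-H)(sI-H)F\quad\text{for all }\theta,s, \tag{2.1}$$

*with $|q-s_*+g/2|\le g/4$ and $\|F\|,\|F^{-1}\|\le(m/g)^{c_0}$. For rational data, such $J$ and $H_-$ can be computed to $b$ bits, with probability $0.99$, in time polynomial in the input length, $1/g$, and $b$.*

*Proof.* The function $s_*$ is 1-Lipschitz. A rounded Fejér mean gives a real trigonometric polynomial $q_0$ of degree $\Delta\le g^{-c_0}$ within $g/8$ of $s_*-g/2$.

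Let $\mathcal H\subset L^2([0,2\pi];\mathbb C^m)$ consist of the functions with only nonnegative frequencies, with the measure normalized to one. Let $\Pi$ be the orthogonal projection onto $\mathcal H$. Consider the self-adjoint operator $T_0v=\Pi(q_0I-H)v$ on $\mathcal H$. On the subspace $e^{i\Delta\theta}\mathcal H$, of codimension $m\Delta$, the projection has no effect, and so $\|T_0v\|\ge(3g/8)\|v\|$ there. Thus $T_0$ has at most $m\Delta$ spectral points in $(-3g/8,3g/8)$.

Choose $\mu$ at random among $100m\Delta+1$ equally spaced points of $[-g/8,g/8]$. With probability at least $0.99$, the operator $T=T_0+\mu I$ satisfies

$$\|T^{-1}\|\le\chi:=800m\Delta/g .$$

Put $q=q_0+\mu$ and $C=qI-H$. Then $\|C\|,\|T\|\le1$.

Let the columns of $F$ be the images under $T^{-1}$ of the constant coordinate vectors. We have

$$T^{-1}=\sum_{j\ge0}(I-T^2)^jT .$$

Applied to a constant unit vector, the $j$th term is a trigonometric polynomial of degree at most $(2j+1)\Delta$ and $L^2$ norm at most $(1-\chi^{-2})^j$. Its supremum norm is larger by a factor of at most $\sqrt{(2j+1)\Delta+1}$. The series therefore converges uniformly and bounds $\|F\|$ polynomially. Truncating it gives the claimed running time.

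By construction, $CF-I$ has only negative frequencies. The Hermitian function $J:=F^*CF$ therefore has no positive frequencies and must be constant. Its value is the constant Fourier coefficient of $F^*$, and hence also of $F$. Similarly, $H_-:=F^*HCF$ has no frequencies above one. It is Hermitian because $H$ and $C$ commute, so it is trigonometric-affine. This proves (2.1).

It remains to bound $F^{-1}$. For $z\in\mathbb C^m$, write $Fz=Jz+e^{i\theta}h$ with $h\in\mathcal H$. Since $\Pi(e^{-i\theta}CFz)=0$, we have $Th=-\Pi(e^{-i\theta}CJz)$, and so $\|h\|\le\chi\|Jz\|$. Consequently,

$$\|z\|=\|T(Fz)\|\le(1+\chi)\|Jz\| .$$

Thus $\|J^{-1}\|\le1+\chi$, and $F^{-1}=J^{-1}F^*C$ is polynomially bounded. ∎

### 2.3. The resulting pair.

**PROPOSITION 2.1.** *For each $\gamma\in(0,1/2)$ there is an $m_0$ such that the following holds for all sufficiently large powers $m$ of $m_0$, with $\Lambda=m^c$. There are Hermitian pencils $M_\pm(\theta,s)=sJ_\pm-H_\pm(\theta)$ of order $m$, with $H_\pm$ trigonometric-affine and all coefficient matrices of norm at most $\Lambda$, and a function $s_*$ with $|s_*|\le1/4$, such that:*

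(a) *$M_\pm(\theta,s_*(\theta))$ has a null vector $y_\pm(\theta)$ with first coordinate $1$ and norm at most $\Lambda$. Moreover, $v^*M_\pm(\theta,s_*(\theta))v\ge\|v\|^2/\Lambda$ whenever $v_1=0$.*

(b) *The numbers $w_\pm(\theta):=\pm y_\pm^*J_\pm y_\pm$ lie in $[1/\Lambda,\Lambda]$.*

(c) *There are at least $m^{2-\gamma}$ intervals in $[-\pi/2,\pi/2]$, at mutual distance at least $1/\Lambda$, on each of which $w_-/w_+$ takes every value in $[1/2,3/2]$.*

*With probability $0.9$, the coefficients and intervals can be computed to $b$ bits in time $m^cb^{c_0}$.*

*Proof.* Fix $m_0>2^{1/\gamma}$ and let $m=m_0^l$. Call a positive quantity *moderate* if it lies between $m^{-c}$ and $m^c$. Let $H(\theta)$ be $H_l(\sin\theta)$, scaled to norm at most $1/4$. Its gap has a moderate lower bound $g$. Hence a continuous choice $y(\theta)$ of leading eigenvector has a moderate Lipschitz constant. Let $M_+=sI-H$, and let $M_-$ be (2.1). At $s=s_*$, both are positive semidefinite with a one-dimensional kernel and moderate nonzero eigenvalues.

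For either pencil, suppose that a fixed vector $e$ has moderate norm and that $|e^*x|$ is moderate for the unit null vector $x$ at every $\theta$. For $v\perp e$,

$$\|v\|^2-|x^*v|^2\ge|e^*x|^2\|v\|^2/\|e\|^2 .$$

Take $e^*v$ as the first coordinate, and keep all original coordinates except one at which $|e_j|$ is largest. This change of variables has moderate singular values and gives (a). We now choose $e$ for each pencil.

For $M_-$, the matrix $J=F^*(qI-H)F$ has exactly one negative eigenvalue. Let $e$ be a corresponding unit eigenvector. The null vector $x=F^{-1}y$ satisfies

$$-\|J\|\,|e^*x|^2\le x^*Jx\le-g/4 .$$

So $e$, or a rational approximation of it, is suitable, and $w_-$ is continuous and moderate.

For $M_+$, scan $u_l(\sin\theta)$ on a sufficiently fine grid of moderate spacing in $[-\pi/2,\pi/2]$. This finds $K_0^l\le m^2$ intervals with disjoint interiors whose endpoint values differ by at least one. They have moderate length. Keep every second interval, so that their mutual distances are moderate. At the two ends of each interval, the vectors $y$ are at distance at least $1/(2\|O\|)$.

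Let $e_1,e_2$ be independent real standard Gaussian vectors, and put $\psi_j=e_j^Ty$. The function $\psi_2$ has opposite signs at the ends of a given interval with probability at least $p=1/(2\pi\|O\|)$. With probability at least $p/2$, this happens for a fraction $p/2$ of the intervals. Take the best of $O(1/p)$ samples and keep the intervals with a sign change. Since $K_0^l\ge m^{2-1/\log_2m_0}$, at least $m^{2-\gamma}$ intervals remain with probability $0.99$ when $m$ is large.

With probability $1-O(1/m)$, every sample also has the following properties:

- $\|e_1\|,\|e_2\|\le m$;
- $|\psi_2|\ge m^{-3}$ at all endpoints;
- $\psi_1^2+\psi_2^2$ is moderate everywhere.

For the last one, let $L\ge1$ be a Lipschitz constant of $y$, and use a grid of spacing $r/(2mL)$. At each grid point, $\|(\psi_1,\psi_2)\|\le2r$ has probability at most $2r^2$. A union bound with $r=1/(m^2L)$ gives $\|(\psi_1,\psi_2)\|\ge r$ everywhere. Up to constant factors, these properties survive rounding to $O(\log m)$ bits.

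Set $e=\Gamma e_2+i\Gamma^{-1}e_1$. Then $w_+=|e^*y|^{-2}$, and

$$w_-/w_+=w_-\,(\Gamma^2\psi_2^2+\Gamma^{-2}\psi_1^2).$$

For a sufficiently large moderate $\Gamma$, this exceeds $3/2$ at the endpoints and is below $1/2$ at the zeros of $\psi_2$. This proves (b) and (c). ∎

## 3. The lower bound.

We first encode a formula using several angles, each of which carries almost $2\log_2m$ bits. We then remove the angles one at a time. Each removal multiplies the dimension by only $O(m)$. Throughout the section we use the data of Proposition 2.1.

### 3.1. Diagonal systems.

A *diagonal system* of size $n$ with $r$ angles is a form

$$\sum_{i=1}^n\big(a_i(\theta)+s\beta_i\big)|x_i|^2,\qquad \theta\in\mathbb R^r,\quad x\in\mathcal X\subseteq\mathbb C^n . \tag{3.1}$$

The $a_i$ are real and trigonometric-affine, the $\beta_i$ are real constants, and $|a_i(\theta)|,|\beta_i|\le1/2$. Each variable is either free or *defined* as a linear combination of earlier variables, with constant coefficients of modulus at most $2$. The subspace $\mathcal X$ consists of the vectors that satisfy all definitions. The *graph* of the system joins two variables if they occur in the same definition.

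The system is *nonnegative at $\theta$* if some $s\in[-1,1]$ makes (3.1) nonnegative on $\mathcal X$. It is *$\delta$-negative at $\theta$* if some unit $x\in\mathcal X$ satisfies

$$\sum_i\beta_i|x_i|^2=0,\qquad\sum_ia_i(\theta)|x_i|^2\le-\delta .$$

Let $\Phi$ be a $k$-CNF formula with $\nu\ge2$ variables and no repeated clauses. Put $b_0=\lfloor(2-\gamma)\log_2m\rfloor$ and $R=\lceil\nu/b_0\rceil$. Divide the variables into $R$ groups of size at most $b_0$, and label $2^{b_0}$ of the intervals in Proposition 2.1(c) by distinct bit strings. After padding with zeros, each truth assignment determines a box $I^{(1)}\times\dots\times I^{(R)}$.

**LEMMA 3.1.** *In time $(m\nu)^c$ one can construct a diagonal system with $R$ angles, size at most $(m\nu)^c$, and treewidth at most two, with the following properties. If $\Phi$ is unsatisfiable, it is nonnegative everywhere. On the box of any satisfying assignment, it is $(m\nu)^{-c}$-negative.*

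*Proof.* There are at most $(3\nu)^k$ clauses. For each literal $\ell$ from group $j$, choose a trigonometric polynomial $\pi_\ell(\theta_j)$ with values in $[0,1]$. We require that $\pi_\ell+\pi_{\neg\ell}=1$, and that $\pi_\ell\le2^{-k-2}(3\nu)^{-k}$ on the intervals whose labels make $\ell$ true. Fejér means of piecewise linear functions provide such polynomials of degree $(m\nu)^c$, and their coefficients may be taken rational. Define

$$\Psi(\theta)=\sum_{\text{clauses}}\ \prod_{\ell\in\text{clause}}\pi_\ell-2^{-k-1}.$$

On a satisfying box, $\Psi\le-2^{-k-2}$. If $\Phi$ is unsatisfiable, then for any $\theta$ we may assign each variable so that its false literal has $\pi_\ell\ge1/2$. A violated clause then gives $\Psi(\theta)\ge2^{-k-1}$.

Write $\Psi=\mathrm{Re}\sum_\omega d_\omega e^{i\omega^T\theta}$. The number of terms, the $|d_\omega|$, and the $\|\omega\|_1$ are at most some $G=(m\nu)^c$. For each $\omega$, introduce a path of $\|\omega\|_1$ edges whose vertices are free variables, starting at a common variable $x_0$ and ending at $x_\omega$. Label its edges by factors $z=e^{\pm i\theta_j}$ with product $e^{i\omega^T\theta}$. Let $T$ be the sum of $|x''-zx'|^2$ over all edges $(x',x'')$. Then $|x_\omega-e^{i\omega^T\theta}x_0|\le G\sqrt T$, so

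$$\mathrm{Re}\sum_\omega d_\omega\bar x_0x_\omega+2^kG^6T\ \ge\ \Psi|x_0|^2-G^3|x_0|\sqrt T+2^kG^6T\ \ge\ (\Psi-2^{-k-2})|x_0|^2 .$$

The form on the left has trigonometric-affine coefficients. It equals $\Psi$ when $x_0=1$ and $T=0$, in which case all variables have modulus one.

For each cross term in $x',x''$, introduce the defined variables $x'+x''$ and $x'+ix''$. Polarization makes the form diagonal. Set all $\beta_i=0$ and rescale. The graph consists of cycles or edges through $x_0$, with triangles attached along edges, so its treewidth is at most two. ∎

### 3.2. Removing an angle.

The first step turns one angle into the variable $\alpha$ of (1.1).

**LEMMA 3.2.** *Let a diagonal system of size $n$ have angles $(p,\theta)\in\mathbb R^{r-1}\times\mathbb R$, and let $\delta\in(0,1/2]$. There are real diagonal matrices $W,B(p),D(p)$ of order $3n+2$, a subspace $\mathcal X'$, and a number $\rho\in(0,1/4]$ depending only on $\delta$, with the following properties. The matrices $B,D$ are trigonometric-affine with norm at most $\delta^{-c_0}$, and $\|W-I\|\le1/2$.*

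(i) *Suppose that the system is nonnegative at $(p,\theta)$ for all $\theta$. Then for each real $\alpha$ there is a $\sigma$ with $|\sigma|\le\delta^{-c_0}(1+|\alpha|)$ for which (1.1) is at least $(\delta/16)I$ on $\mathcal X'$.*

(ii) *Suppose that it is $\delta$-negative at $(p,\theta)$ with $|\theta|\le\pi/2$, and let $\alpha=1+\rho\tan(\theta/2)$. Then some unit $z\in\mathcal X'$ satisfies $z^*Wz=\alpha$ and $z^*(B+\alpha D)z\ge\delta/4$.*

*Proof.* Put $\mu=\delta/8$, $Z=4/\mu^2$, and $\rho=\mu/(4Z^3)$. With $\zeta=\tan(\theta/2)$, write

$$(1+\zeta^2)a_i(p,\theta)=a_{i0}+a_{i1}\zeta+a_{i2}\zeta^2 .$$

The coefficients are trigonometric-affine in $p$, with $|a_{i0}|,|a_{i2}|\le1/2$ and $|a_{i1}|\le1$.

Add free variables $y_i,e_+,e_-$ and defined variables $u_i=y_i+\mu x_i$. This determines $\mathcal X'$. Let $J$ be diagonal with entries $\beta_i$ at $x_i$, $\pm1/2$ at $e_\pm$, and zero elsewhere. For $z\in\mathcal X'$, define

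$$\begin{aligned}Q(\zeta,s)={}&\sum_i\Big[(1+\zeta^2)a_i|x_i|^2+(1-a_{i2})|\zeta x_i+y_i/\mu|^2+\zeta^2(|y_i|^2+|u_i|^2)\Big]\\&+(1+\zeta^2)(|e_+|^2+|e_-|^2)+s\,z^*Jz .\end{aligned}$$

Since $2\mu\,\mathrm{Re}(\bar x_iy_i)=|u_i|^2-|y_i|^2-\mu^2|x_i|^2$, we have

$$Q(\zeta,s)=z^*(\zeta^2I+\zeta B_1+B_0+sJ)z .$$

Here $B_0,B_1$ are diagonal, trigonometric-affine in $p$, and of norm at most $2/\mu^2$. Set

$$W=I+J,\qquad D=-(B_1+J/\rho)/\rho,\qquad B=-B_0-\mu I-D .$$

For $\alpha=1+\rho\zeta$ and $\sigma=s-\zeta/\rho$, expansion gives

$$z^*\big(\sigma(W-\alpha I)-B-\alpha D\big)z=Q(\zeta,s)+(\mu-\rho\zeta s)\|z\|^2 . \tag{3.2}$$

To prove (i), first let $|\zeta|\ge Z$. Then $Q(\zeta,0)\ge0$, and we take $s=0$. Otherwise take $s=(1+\zeta^2)s_0$, where $s_0\in[-1,1]$ witnesses nonnegativity at $(p,\theta)$. Then $Q(\zeta,s)\ge0$ and $|\rho\zeta s|\le\mu/2$. In both cases (3.2) is at least $\mu\|z\|^2/2$.

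To prove (ii), extend the negative witness $x$ by $y=-\mu\zeta x$. As $|\zeta|\le1$, we have $\|y\|^2+\|u\|^2\le5\mu^2$. Choose one of $e_\pm$ according to the sign of $\zeta$, and set the other to zero, so that $z^*Jz=\rho\zeta\|z\|^2$. The required value satisfies $|e_\pm|^2\le8\rho$. Now $z^*(W-\alpha I)z=0$ and $\|z\|^2\le2$. At $s=0$, (3.2) is at most

$$-\delta+5\mu^2+16\rho+2\mu\le-\delta/2 .$$

Normalizing $z$ completes the proof. ∎

The second step replaces $\alpha$ by the oscillating function $w_-/w_+$ of another angle.

**LEMMA 3.3.** *In Lemma 3.2, let $r\ge2$ and let $\phi$ be the last coordinate of $p$. There is a diagonal system with angles $p$ and size between $mn$ and $50mn$ such that:*

(i) *It is nonnegative at $p$ if the original system is nonnegative at $(p,\theta)$ for all $\theta$.*

(ii) *It is $(\delta/\Lambda)^{c_0}$-negative at $p$ if the original system is $\delta$-negative at $(p,\theta)$, where $|\theta|\le\pi/2$ and $w_-(\phi)/w_+(\phi)=1+\rho\tan(\theta/2)$.*

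*Its graph arises from the original graph by repeatedly attaching graphs of at most $5m$ vertices, each at no more than one vertex.*

*Proof.* Let $W_i,B_i,D_i$ be the diagonal entries from Lemma 3.2. For each coordinate $z_i$ of $z\in\mathcal X'$, introduce vectors $v_i^\pm\in\mathbb C^m$ with first coordinate $z_i$ and all other coordinates free. For a small $\eta>0$, consider

$$\begin{aligned}\mathcal F={}&\sum_i(v_i^+)^*\big[W_iM_+(\phi,s)-\eta B_i(p)J_+\big]v_i^+\\&+\sum_i(v_i^-)^*\big[M_-(\phi,s)+\eta D_i(p)J_-\big]v_i^- .\end{aligned}$$

Put $s=s_*(\phi)+\eta\sigma$ and $\alpha=w_-(\phi)/w_+(\phi)$. The two brackets are $W_iM_+(\phi,s_*+h_i^+)$ and $M_-(\phi,s_*+h_i^-)$, where

$$h_i^+=\eta(\sigma-B_i/W_i),\qquad h_i^-=\eta(\sigma+D_i).$$

In particular, the choice $v_i^\pm=z_iy_\pm$ gives

$$\mathcal F=\eta w_+\,z^*\big(\sigma(W-\alpha I)-B-\alpha D\big)z . \tag{3.3}$$

For a general vector, write $v=v_1y_\pm+v'$. If $|h|\le1/(2\Lambda^2)$, Proposition 2.1 yields

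$$\begin{aligned}v^*M_\pm(\phi,s_*+h)v&\ge\pm hw_\pm|v_1|^2+\frac{\|v'\|^2}{2\Lambda}-2|h|\Lambda^2|v_1|\|v'\|\\&\ge(\pm hw_\pm-2h^2\Lambda^5)|v_1|^2 .\end{aligned}$$

In case (i), take $\sigma$ from Lemma 3.2(i). Since $\alpha\le\Lambda^2$, both $|\sigma|$ and $|h_i^\pm|/\eta$ are at most $G=4\Lambda^2\delta^{-c_0}$. With $\eta=\delta/(80G^2\Lambda^6)$, we obtain $|s|\le1$ and

$$\mathcal F\ge\Big(\frac{\eta\delta}{16\Lambda}-5\eta^2G^2\Lambda^5\Big)\|z\|^2=0 .$$

In case (ii), use the witness of Lemma 3.2(ii) in (3.3). The value is independent of $s$ and is at most $-\eta\delta/(4\Lambda)$.

It remains to make $\mathcal F$ diagonal. For each of the four coefficient matrices $C$ of $M_\pm$, take the Cholesky factorization $I+C/(2\Lambda)=L^*L$. Then

$$v^*Cv=2\Lambda(\|Lv\|^2-\|v\|^2).$$

Add the coordinates of each $Lv_i^\pm$ as defined variables. Each $v_i^\pm$ thus gives a group of $5m$ variables that meets the rest only in $z_i$. The diagonal coefficients are $O(\Lambda)$, and the extended witness has squared norm $O(\Lambda^2)$. Rescaling proves the lemma. ∎

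### 3.3. Complexity analysis.

**PROPOSITION 3.1.** *A randomized reduction maps $\Phi$ to an accuracy $\epsilon$ and an instance of* (P) *of width at most $10m$, with $B,W$ diagonal, $\|B\|,\|D\|\le1$, $\|W-I\|\le1/2$, and entries of $O(\log(1/\epsilon))$ bits. It succeeds with probability $0.9$. In that case $v(\mathrm P)\le\epsilon$ if $\Phi$ is unsatisfiable, and $v(\mathrm P)\ge4\epsilon$ otherwise. Moreover,*

$$m^{R-1}\le n\le(m\nu)^c(50m)^R,\qquad\log(1/\epsilon)\le c\,c_0^R\log(m\nu),$$

*and the reduction takes time $n(m\nu)^c\log^{c_0}(1/\epsilon)$.*

*Proof.* Start from Lemma 3.1 and apply Lemma 3.3 repeatedly. This gives systems $\Sigma_R,\dots,\Sigma_1$, where $\Sigma_r$ has $r$ angles, and margins

$$\delta_R=(m\nu)^{-c}\le1/\Lambda,\qquad\delta_{r-1}=(\delta_r/\Lambda)^{c_0}.$$

If $\Phi$ is unsatisfiable, all these systems are nonnegative everywhere.

Otherwise fix a satisfying box. We claim that $\Sigma_r$ is $\delta_r$-negative on $I^{(1)}\times\dots\times I^{(r-1)}\times\{\theta_r\}$ for some $\theta_r\in I^{(r)}$. This holds for $r=R$. Given $\theta_r$, Proposition 2.1(c) supplies a point $\theta_{r-1}\in I^{(r-1)}$ at which $w_-/w_+=1+\rho\tan(\theta_r/2)$. Lemma 3.3(ii) then proves the claim for $r-1$.

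Apply Lemma 3.2 to $\Sigma_1$ with $\delta=\delta_1$. We obtain constant diagonal matrices $B,W,D$, of order $n'$ say, and a subspace $\mathcal X'$. Let $Ez$ list the residuals of all definitions, so that $\mathcal X'=\ker E$. We replace $D$ by $D-\Gamma E^*E$ and drop the subspace constraint. If $\Phi$ is satisfiable, Lemma 3.2(ii) gives objective value at least $\delta/6$ for every $\Gamma$.

Suppose that $\Phi$ is unsatisfiable. For a unit $z$, let $\alpha=z^*Wz$, and let $S$ be the matrix (1.1) supplied by Lemma 3.2(i). Then $\|S\|\le G:=\delta^{-c_0}$. Let $z'\in\mathcal X'$ have the same free variables as $z$. Chains of definitions have length $O(R)$, so

$$\|z-z'\|\le\chi\|Ez\|,\qquad\chi=(3n')^{O(R)} .$$

Consequently,

$$z^*Sz\ge\frac{\delta}{16}\|z'\|^2-2G\|z'\|\|z-z'\|-G\|z-z'\|^2\ge-\frac{17G^2\chi^2}{\delta}\|Ez\|^2 .$$

The new objective equals $-z^*Sz/\alpha-\Gamma\|Ez\|^2$. It is nonpositive for $\Gamma=34G^2\chi^2/\delta$.

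The graph has a tree decomposition with bags of at most $5m$ vertices, read off from the construction. Passing to real and imaginary parts doubles the dimension and the bags. Scale $B$ and $D$ by a common factor to norm at most $1/2$, and let $5\epsilon$ be the scaled value of $\delta/6$. We may arrange that $\epsilon\le1/n$. Rounding to $O(\log(1/\epsilon))$ bits changes $f$ by at most $\epsilon$.

The bounds on $n$ and $\epsilon$ follow from the recurrences. The entries arise from the data of Proposition 2.1 and Lemma 3.1 through well-conditioned Cholesky factorizations and $O(R)$ rounds of sums and products of numbers bounded by $\epsilon^{-O(1)}$. A working precision of $O(R\log(1/\epsilon))$ bits therefore suffices, which gives the running time. ∎

**THEOREM 3.1.** *Assume SETH, and let $\vartheta\in(0,1)$ and $q\ge1$. There are constants $\tau_0$ and $C$ such that no bounded-error randomized algorithm does either of the following, even when $B,W$ are diagonal, $\|B\|,\|D\|\le1$, and $\|W-I\|\le1/2$.*

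(i) *Solve instances of width $\tau_0$ to any given accuracy $\epsilon$ in time $O(n^{2-\vartheta}\log^q(1/\epsilon))$.*

(ii) *Solve instances of width at most $n^{1/q}$ to accuracy $n^{-C}$ in time $O(n^{2-\vartheta})$.*

*Proof.* Choose $k$ so that $k$-SAT has no algorithm running in time $O(2^{(1-\vartheta/4)\nu})$. Let $\gamma$ be small in terms of $\vartheta$ and $q$. If $m^\gamma\ge50$, then $b_0\ge(2-2\gamma)\log_2m$, and hence

$$(50m)^R\le m^2\,2^{(1/2+2\gamma)\nu}.$$

We suppress factors polynomial in $\nu$.

For (i), fix a large admissible $m$ with $m^\gamma\ge c_0$, and put $\tau_0=10m$. Proposition 3.1 gives $n\le2^{(1/2+2\gamma)\nu}$ and $\log(1/\epsilon)\le2^{\gamma\nu}$. The reduction and the assumed algorithm decide satisfiability in time

$$2^{(1/2+(2+c_0)\gamma)\nu}+2^{(1-\vartheta/2+(4+q)\gamma)\nu}.$$

For small $\gamma$ this contradicts the choice of $k$.

For (ii), let $m$ be the least power of $m_0$ exceeding $2^{\gamma\nu/(c+2)}$, with $c$ from Proposition 3.1. Now $R$ is bounded independently of $\nu$, so $\log(1/\epsilon)=O(\nu)$. Also,

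$$2^{\nu/3}\le n\le2^{(1/2+3\gamma)\nu}.$$

Thus $\epsilon\ge n^{-C}$ for a constant $C$, and $10m\le n^{1/q}$ for small $\gamma$ and large $\nu$. The total time is at most $2^{(1/2+4\gamma)\nu}+2^{(1-\vartheta/2+6\gamma)\nu}$, again a contradiction. ∎

**COROLLARY 3.1.** *Assume SETH. For all $\vartheta\in(0,1)$ and $q\ge1$ there is a $\xi>0$ such that* (P) *cannot be solved in time $O(n^{2-\vartheta}\tau^q\epsilon^{-\xi})$, even under the normalization of Theorem 3.1. In particular, time $O(N\epsilon^{-\xi})$ is impossible for some $\xi>0$.*

*Proof.* Apply Theorem 3.1(ii) with the parameters $\vartheta/3$ and $3q/\vartheta$, and set $\xi=\vartheta/(3C)$. ∎

## 4. A nearly quadratic algorithm.

Let $\kappa\ge2$ bound the norms of $B,D,W,W^{-1}$, and let $\epsilon\in(0,1)$. We assume that the entries have been rounded to $O(\log(n\kappa/\epsilon))$ bits. We use four standard facts.

- **(F1)** For $n\ge3$, the image of the unit sphere under two real quadratic forms is convex [7].
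- **(F2)** An analytic function on a disc that omits the values $\pm3$ and has modulus at most $2$ at the center is bounded by an absolute constant on the concentric disc of half the radius. This is Schottky's theorem [9].
- **(F3)** Interpolation at $d+1$ Chebyshev nodes of an interval $I$ has Lebesgue constant $O(\log d)$. Its error is $O(2^{-d}G)$ for a function analytic and bounded by $G$ on the concentric disc of radius $2|I|$ [20]. We round the nodes to $O(d)$ bits relative to $I$, which preserves both bounds.
- **(F4)** First-order sentences over the reals with a bounded number of variables can be decided in time polynomial in the formula length, the degrees, and the coefficient bit sizes [2].

### 4.1. Reformulation on a tree.

For a level $\xi$ with $|\xi|\le2\kappa^2$, put $L(\alpha,\sigma)=\sigma(W-\alpha I)-B-\alpha(D-\xi I)$. For a unit $x$ and $w=x^TWx$,

$$x^TL(\alpha,\sigma)x=w(\xi-f(x))+(w-\alpha)(\sigma+x^TDx-\xi).$$

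If each $\alpha\in[1/\kappa,\kappa]$ admits a $\sigma$ with $L\succeq0$, then $v(\mathrm P)\le\xi$. Conversely, suppose that $v(\mathrm P)\le\xi-\epsilon$. For each $x$, the choice $\sigma=\xi-x^TDx$ gives $x^TLx\ge\epsilon/\kappa$. By (F1) and the minimax theorem, each $\alpha$ admits a single $\sigma$ with $|\sigma|\le3\kappa^2$ and $L\succeq(\epsilon/\kappa)I$.

After rescaling, bisection on $\xi$ reduces (P) to $O(\log(\kappa/\epsilon))$ instances of the following task. We are given a symmetric matrix $M(\alpha,\sigma)$ of width $\tau$, affine in each variable. It and its first partial derivatives have norm at most one on $[0,1]\times[-2,2]$. We are also given $\lambda\in(0,1/2]$ with $\log(1/\lambda)=O(\log(\kappa/\epsilon))$. We must accept if

$$\forall\alpha\in[0,1]\ \ \exists\sigma\in[-1,1]:\quad M(\alpha,\sigma)\succeq2\lambda I, \tag{4.1}$$

and we may accept only if every $\alpha\in[0,1]$ admits a $\sigma$ with $M(\alpha,\sigma)\succeq0$.

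By [5], we may assume that the tree decomposition is rooted and binary, with $O(n)$ nodes, width $O(\tau)$, and height at most some $h_0=\Theta(\log n)$. For a node $t$, let $X_t$ be its bag and $V_t$ the union of the bags in its subtree. Write $M[Y]$ for a principal submatrix, and let $\Pi_t$ be the coordinate projector onto $X_t$. Define the interval

$$\Omega_t(\alpha)=\{\sigma\in[-2,2]:\ M[V_u]\succeq\lambda\Pi_u\text{ for all }u\text{ in the subtree of }t\}.$$

Let $\Omega_t^0=[a_t^0,b_t^0]$ be the intersection of the children's intervals, or $[-2,2]$ at a leaf. With $\delta=(\lambda/5)^{h_0+1}$, we claim that

$$M[V_t]\succeq\delta I\ \text{ on }\Omega_t,\qquad M[V_t\setminus X_t]\succeq\delta I\ \text{ on }\Omega_t^0 . \tag{4.2}$$

Indeed, suppose that the children's matrices are at least $\delta'I$, with $\delta'\le1$. The matrix $M[V_t\setminus X_t]$ is a direct sum of their principal submatrices, so it has the same bound. On $\Omega_t$, put $e=x^TM[V_t]x$ and $x'=x-\Pi_tx$. Then $\|\Pi_tx\|^2\le e/\lambda$ and $\delta'\|x'\|^2\le2e+2e/\lambda$. Hence $e\ge(\lambda\delta'/5)\|x\|^2$, and (4.2) follows by induction.

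On $\Omega_t^0$, let $S_t(\alpha,\sigma)$ be the Schur complement of $M[V_t]$ onto $X_t$. By (4.2), it is $O(\delta^{-2})$-Lipschitz. We have

$$\Omega_t=\{\sigma\in\Omega_t^0:\ S_t\succeq\lambda I\},\qquad S_t=M[X_t]+\sum_{u\text{ child of }t}\big(S_u'-M[X_u\cap X_t]\big), \tag{4.3}$$

where $S_u'$ is the Schur complement of $S_u$ onto $X_u\cap X_t$ and the summands are padded with zeros. On $\Omega_t$ we have $\lambda I\preceq S_t\preceq I$.

The function

$$\psi_t(\alpha,\sigma)=\min\{\sigma-a_t^0,\ b_t^0-\sigma,\ \lambda_{\min}(S_t)-\lambda\}$$

is concave in $\sigma\in\Omega_t^0$. Call $t$ *regular* if its children are regular and $\max_\sigma\psi_t\ge\lambda/2$ for every $\alpha$. Under (4.1), this maximum is at least $\lambda$ at every node.

At a regular node, $\Omega_t=[a_t,b_t]$ has length at least $\delta^3$, because $\|\partial_\sigma S_t\|\le2\delta^{-2}$. Concavity gives

$$|\psi_t(\alpha,\sigma)|\ge\frac\lambda8\,\mathrm{dist}(\sigma,\{a_t,b_t\}),\qquad\sigma\in\Omega_t^0, \tag{4.4}$$

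with $\psi_t\ge0$ exactly on $\Omega_t$. Thus small perturbations of size $\eta$ in $a_t^0,b_t^0,S_t$ move $a_t,b_t$ by $O(\eta/\lambda)$. In particular, induction on the height shows that $a_t$ and $b_t$ are $\delta^{-O(1)}$-Lipschitz in $\alpha$.

### 4.2. Piecewise polynomial approximation.

We represent $S_t$ by functions of $\alpha$ alone. Let $d=\lceil C_1h_0\log(1/\delta)\rceil$, where $C_1$ is a large absolute constant. Cover $[0,3]$ by $[0,\delta^3/16]$ and $O(\log(1/\delta))$ consecutive segments of the form $[r,5r/4]$. Let $h$ range over the $d+1$ Chebyshev nodes of each segment. The *profile* of a regular node $t$ consists of $a_t$, $b_t$, and all entries of

$$S_t\big(\alpha,\min\{a_t+h,b_t\}\big),\qquad S_t\big(\alpha,\max\{b_t-h,a_t\}\big). \tag{4.5}$$

These are $(\tau d)^{O(1)}$ functions. Each is bounded by $2$ and is $\delta^{-O(1)}$-Lipschitz.

**LEMMA 4.1.** *Suppose that the profile of a regular node is known at $\alpha$ with error at most $\eta$, where $2^{-d}\le\eta\le\delta^{10}$. Then interpolation gives $S_t(\alpha,\sigma)$ with error $(d/\delta)^{O(1)}\eta$ for every $\sigma$ between the approximate endpoints.*

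*Proof.* Suppose that $\mathrm{Re}\,\sigma\in[a_t-\delta/2,b_t+\delta/2]$ and $|\mathrm{Im}\,\sigma|\le2$. By (4.2), the Hermitian part of $M[V_t\setminus X_t]$ is at least $(\delta/2)I$. So $S_t$ is analytic in $\sigma$ and is $O(1/\delta)$ on this rectangle.

Measure a given real $\sigma$ from the nearer approximate endpoint. Its offset is at most $0.6(b_t-a_t)$. On the segment containing this offset, no node is truncated in (4.5). The disc required in (F3), placed relative to the true endpoint, lies in the rectangle. The claim follows from (F3) and the Lipschitz bound on $S_t$. ∎

The next lemma is the source of the exponent two. Let $n_t$ be the sum of $|V_u|$ over the subtree of $t$.

**LEMMA 4.2.** *For each function $\varphi$ in the profile of a regular node $t$, there is a set $Z\subset\mathbb C$ of $O(n_t^2)$ points with the following property. If the disc of radius $4|I|$ concentric with an interval $I\subseteq[0,1]$ avoids $Z$, then $\varphi$ is within $O(2^{-d})$ of a polynomial of degree $d$ on $I$.*

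*Proof.* The graphs of $a_t$ and $b_t$ lie in the zero set of

$$P(\alpha,\sigma)=(\sigma^2-4)\prod_u\det\big(M[V_u]-\lambda\Pi_u\big),$$

where $u$ ranges over the subtree. This polynomial has degree $O(n_t)$ and is nonzero by regularity. Put into $Z$ the zeros of the leading coefficient and of the discriminant, with respect to $\sigma$, of its square-free part. Over a disc avoiding these points, the zero set is a disjoint union of analytic graphs. By continuity, $a_t$ and $b_t$ each follow one graph over $I$.

Let $Q$ be any polynomial of degree $O(n_t)$. For each irreducible factor of $P$ that does not divide $Q$, add to $Z$ the $\alpha$-coordinates of its common zeros with $Q$. By Bézout's theorem this adds $O(n_t^2)$ points in total. Afterward, $Q$ vanishes identically or nowhere on each graph.

Consider an entry of the first matrix in (4.5). Write the corresponding entry of $S_t$ as $R_1/R_2$, with $R_2=\det M[V_t\setminus X_t]$. Apply the preceding step to $P$, $R_2$, and $R_1\pm3R_2$, evaluated both at $(\alpha,\sigma)$ and at $(\alpha,\sigma+h)$.

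If $a_t+h=b_t$ somewhere on $I$, then $P(\alpha,a_t+h)$ vanishes identically. Since the graphs are disjoint, $a_t+h=b_t$ throughout $I$. Thus one term attains the minimum in (4.5) on all of $I$. Along that term, $R_2\ne0$ and $\varphi\ne\pm3$ on $I$, and hence on the whole disc. So $\varphi$ extends analytically and omits $\pm3$. Facts (F2) and (F3) now apply.

The second matrix in (4.5) is treated symmetrically. For $a_t$ and $b_t$, take $R_1=\sigma$ and $R_2=1$. ∎

### 4.3. The algorithm and its complexity.

A *table* for a node stores piecewise polynomial approximations of its profile, of degree $d$ on dyadic intervals. At height $j$ the permitted error is

$$\eta_j=2^{-d}(d/\delta)^{C_2(j+1)} .$$

We choose the absolute constant $C_2$ large, and then $C_1$ so large that $\eta_j\le\delta^{10}$ for all $j\le h_0$.

**Profile algorithm.**

1. Input $M$, $\lambda$, and the tree decomposition. Perform steps 2–4 at each node $t$, from the leaves to the root. Let $j$ be the height of $t$.
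2. Form the common refinement of the partitions in the children's tables. Use Lemma 4.1 and (4.3) to define approximations $\tilde a_t^0,\tilde b_t^0,\tilde S_t,\tilde\psi_t$. At a leaf these are exact. Reject if, for some $\alpha$, no $\sigma\in[\tilde a_t^0,\tilde b_t^0]$ has $\tilde\psi_t\ge3\lambda/4$.
3. Let $\tilde a_t,\tilde b_t$ be the infimum and supremum of $\{\sigma\in[\tilde a_t^0,\tilde b_t^0]:\tilde S_t\succeq\lambda I\}$. Substituting in (4.5) defines an approximation $\tilde\varphi$ of each profile function $\varphi$.
4. For each $\tilde\varphi$, start with $I=[0,1]$. Interpolate its rounded values at the Chebyshev nodes of $I$. If the interpolant is within $\eta_j/2$ of $\tilde\varphi$ on all of $I$, store it. Otherwise bisect $I$ and repeat on both halves.
5. Accept if no node has rejected.

Step 4 discards the inherited partition. This keeps the number of pieces from being multiplied at every level of the tree.

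**THEOREM 4.1.** *An instance of* (P) *of width $\tau$, with $\|B\|,\|D\|,\|W\|,\|W^{-1}\|\le\kappa$ and entries of $O(\log(n\kappa/\epsilon))$ bits, can be solved to accuracy $\epsilon$ deterministically in time*

$$n^2\big(\tau\log(n\kappa/\epsilon)\big)^{O(1)} .$$

*Proof.* Assume inductively that the children of $t$ are regular and have valid tables. By Lemma 4.1 and (4.3), the approximations in step 2 have error $(d/\delta)^{O(1)}\eta_{j-1}$. This is less than $\lambda/4$. So step 2 never rejects under (4.1), and $t$ is regular whenever it does not reject. By (4.4) and the Lipschitz bounds,

$$|\tilde\varphi-\varphi|\le(d/\delta)^{O(1)}\eta_{j-1}\le\eta_j/d^2$$

for large $C_2$. Hence step 4 produces a valid table. If the algorithm accepts, the root is regular, and every $\alpha$ admits a $\sigma$ with $M\succeq0$. This proves correctness.

By (F3), the test in step 4 succeeds whenever $\varphi$ is within $O(2^{-d})$ of a polynomial of degree $d$ on $I$. Lipschitz continuity therefore limits the bisection depth to $O(d)$. By Lemma 4.2, the test can fail only if the concentric disc of radius $4|I|$ meets $Z$. At each depth this happens for $O(n_t^2)$ intervals. Thus the table has $(\tau d)^{O(1)}n_t^2$ pieces, and the same bound holds for the refinement in step 2.

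On one interval of that refinement, $\tilde S_t$ is a piecewise rational function of $(\alpha,\sigma)$. The number of its pieces, their degrees, and their bit sizes are $(\tau d)^{O(1)}$. Semidefiniteness can be expressed by the signs of the coefficients of a characteristic polynomial. All quantities in steps 2 and 3 are therefore defined by first-order formulas of size $(\tau d)^{O(1)}$ in a bounded number of variables.

By (F4), each test costs $(\tau d)^{O(1)}$ per interval of the refinement that it meets. Evaluating $\tilde\varphi$ by bisection has the same cost. The intervals tested at a given depth have disjoint interiors, so node $t$ costs $(\tau d)^{O(1)}n_t^2$ in total.

The numbers $n_t$ at any one depth of the tree sum to $O(\tau n\log n)$. Hence

$$\sum_tn_t^2=O(\tau^2n^2\log^3n).$$

Finally, $d=O(\log^2n\,\log(\kappa/\epsilon))$, and bisection on $\xi$ adds one logarithmic factor. ∎

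*Remark 4.1.* Like the linear-time bound in [22], Theorem 4.1 concerns the optimal value. It is a complexity bound, and we make no claim about practical speed. The width in Theorem 3.1(i) depends on $\vartheta$ and $q$, and the accuracy used there is much finer than inverse polynomial. Our results leave open whether subquadratic time is possible for tridiagonal matrices, or for constant width together with inverse polynomial accuracy.
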